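# The Largest Gain of Data-Driven Power Control for State Estimation: An Effective-Rank Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a sensor can gain by adapting its transmission power to its measurements. The sensor sends the Kalman estimate of a linear Gaussian plant over a memoryless packet-dropping channel with acknowledgements. Its long-run average power is limited, and its peak power is not. The drop probability is a smooth log-convex function of the power with positive diversity order, such as the exponential law $q^\omega$. We prove that, at equal average power, the least error achievable using only the time since the last reception is at most $1+K/\sqrt r$ times the least error achievable by any data-driven controller and estimator. Here $r\ge1$ is the effective rank of the incremental innovation. The constant $K$ depends only on the drop law, and not on the plant, its dimension, its stability or the budget. The order is sharp: for every integer $r\ge 1$, some stable plant of effective rank at least $r$ has a gain of at least $1+1/(14\sqrt r)$ at some budget.

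## 1 Introduction

A battery-powered sensor can make a packet more likely to arrive by spending more power on it. Much work on remote estimation chooses this power without looking at the measurements. Shi and Xie [1] scheduled two power levels under an energy constraint. Quevedo *et al.* [2] and Leong and Dey [3] allocated power over fading links.

Other works let the power depend on the data. Gatsis *et al.* [4] adapted it to the plant state and discarded the information carried by packet losses. Li *et al.* [5] and Wu *et al.* [6] kept this information. They observed that, when the drop probability is $q^\omega$, a power $\omega$ that is quadratic in the innovation leaves the posterior Gaussian. Han *et al.* [7] used the same mechanism for event triggering. The controller of [6] was tuned to do no worse than a non-data-driven baseline, and the improvement was measured by simulation. The tuning was refined in [8]. Ren *et al.* [9] proved that a jointly optimal controller and estimator exist, and described them for scalar plants.

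These results do not say how large the improvement can be. For event-based sampling, the corresponding question has been answered for particular plants. Åström and Bernhardsson [10] found a factor of three for an integrator. Thelander Andrén *et al.* [11] gave tight bounds for multidimensional integrators. Ornee and Sun [12] solved the signal-aware and signal-agnostic problems for an Ornstein–Uhlenbeck process. Cogill *et al.* [13] gave a constant-factor approximation for a weighted sum of error and communication cost. A guarantee for a weighted sum does not control the error at equal power. For an unstable plant, a one percent change in the budget can change the error by an arbitrarily large factor (Section 5.3).

In this paper we bound the improvement at equal average power, uniformly over all linear Gaussian plants. We assume a memoryless channel with acknowledgements, no peak power limit, and a smooth log-convex drop law with positive diversity order. The contributions are as follows.

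1. We prove that using the measurements reduces the optimal error by at most a factor $1+K/\sqrt r$, where $r\geq 1$ is an effective rank and $K$ depends only on the drop law. For the law $q^\omega$, the constant $K$ is absolute. The bound covers asymmetric, randomized and history-dependent controllers, with estimators that make full use of lost packets.
2. We show that the bound is met by deterministic controllers that use only the holding time. Their design depends on the plant only through one scalar sequence.
3. We construct stable plants whose gain is at least $1+1/(14\sqrt r)$. The largest gain among plants of effective rank at least $r$ is therefore $1+\Theta(r^{-1/2})$.

To our knowledge, no plant-independent bound at equal power has been published. Our constant $K$ is large, and we have not optimized it. The quadratic controller of [5], [6] is a main tool in the proof, where it yields a converse for all other controllers.

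Sections 2 and 3 give the model and the classes of controllers. Section 4 proves the two bounds, Section 5 gives examples, and Section 6 concludes.

*Notation:* $\mathbb N$ is the set of nonnegative integers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $X'$ for the transpose. Also, $x^+=\max\{x,0\}$, $\mathrm{Leb}$ is Lebesgue measure, and $\mathbb E[Y;F]=\mathbb E[Y\mathbf 1_F]$. Logarithms are natural.

## 2 Remote Estimation with a Smart Sensor

Consider the plant
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k ,$$
with $x_k\in\mathbb R^n$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $R\succ0$, are white and independent of each other and of $x_0$. The pair $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable. The matrix $A$ need not be stable.

### 2.1 Local Estimate

The sensor computes $\hat x^s_k=\mathbb E[x_k|y_{1:k}]$. As in [6], its filter is in steady state with error covariance $\overline P$, so we take $x_0\sim\mathcal N(0,\overline P)$ and $\hat x_0^s=0$. Let $h(X)=AXA'+Q$. Then
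$$\hat x_k^s=A\hat x_{k-1}^s+\xi_k ,$$
where $\xi_k\sim\mathcal N(0,\Sigma)$ is independent of $y_{1:k-1}$ and $\Sigma=h(\overline P)-\overline P$. We assume $\Sigma\ne0$, since otherwise there is nothing to send.

The incremental innovation over $t$ slots and its covariance are
$$\varepsilon_t=\sum_{j=1}^tA^{t-j}\xi_j,\qquad \Xi_t=\sum_{j=0}^{t-1}A^j\Sigma (A')^j=h^t(\overline P)-\overline P .$$
Put $a_t=\operatorname{Tr}\Xi_t$ and $c_t=a_1+\dots+a_t$, with $a_0=c_0=0$. The sequence $a$ is nondecreasing, and $0<a_1\le a_t\le a_1(1+\|A\|^2)^t$ for $t\ge1$.

The design in [6] depends on the rank of $\Xi_t$. Our results depend on the *effective rank*
$$r=\inf_{t\ge1}\frac{\operatorname{Tr}\Xi_t}{\|\Xi_t\|}\in[1,n]. \tag{1}$$
We write $\alpha=r^{-1/2}\in(0,1]$.

### 2.2 Channel Model

At time $k$ the sensor sends $\hat x_k^s$ with power $\omega_k\in[0,\infty)$. Let $\gamma_k=1$ if the packet arrives and $\gamma_k=0$ otherwise, with $\gamma_0=1$. We assume the following throughout.

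- **A.1:** We have $\gamma_k=0$ if and only if $U_k\le\phi(\omega_k)$. The $U_k$ are i.i.d. uniform on $(0,1)$ and independent of the plant. The sensor learns $\gamma_k$ before time $k+1$.
- **A.2:** The drop law $\phi:[0,\infty)\to(0,1]$ is continuously differentiable, $\phi(0)=1$, and $\log\phi$ is convex.
- **A.3:** The diversity order $\liminf_{\omega\to\infty}\,[-\omega\phi'(\omega)/\phi(\omega)]$ is positive.

These conditions hold for the law $\phi(\omega)=q^\omega$ of [6]. They also hold for $\phi(\omega)=(1+\omega/d)^{-d}$ with $d>0$. This law arises by averaging the exponential law over i.i.d. Nakagami gains that neither end observes, and $d=1$ is Rayleigh fading.

By A.2 and A.3, $\phi$ is convex and decreases strictly to zero. We choose the unit of power so that $\phi'(0)=-1$. Then $1-\phi(\omega)\le\omega$, and every law $q^\omega$ becomes $e^{-\omega}$.

### 2.3 Remote Estimate

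The remote estimator knows $\mathrm I_k=\{\gamma_j,\gamma_j\hat x_j^s: j\le k\}$. It computes $\hat x_k=\mathbb E[x_k|\mathrm I_k]$, whose error covariance is $P_k$. By orthogonality,
$$\mathbb E\operatorname{Tr}P_k=\operatorname{Tr}\overline P+\mathbb E|e_k|^2,\qquad e_k=\hat x_k^s-\hat x_k .$$
Only the second term depends on the power controller, and we use it as the cost. An upper bound on a ratio of such costs also bounds the ratio of total errors.

## 3 Data-Driven and Non-Data-Driven Power Control

A *data-driven controller* $\theta$ chooses $\omega_k$ as any measurable function of $y_{1:k}$, $\gamma_{1:k-1}$ and an independent random seed. It is *non-data-driven* if it does not use $y_{1:k}$. Define
$$J(\theta)=\limsup_{H\to\infty}\frac1H\sum_{k=1}^H\mathbb E|e_k|^2,\qquad W(\theta)=\limsup_{H\to\infty}\frac1H\sum_{k=1}^H\mathbb E\,\omega_k .$$
Let $J_{\rm dd}(\bar\omega)$ and $J_{\rm nd}(\bar\omega)$ be the infima of $J(\theta)$ over the two classes, subject to $W(\theta)\le\bar\omega$. A controller that meets the per-slot constraint $\mathbb E[\omega_k|\mathrm I_{k-1}]\le\bar\omega$ of [6] meets this budget.

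The holding time is $\tau(k)=k-\max\{j<k:\gamma_j=1\}$. A *holding-time controller* uses $\omega_k=\pi_{\tau(k)}$ for a fixed sequence $\pi$. We describe it by $s_t=\prod_{j\le t}\phi(\pi_j)$, the probability that a reception is followed by at least $t$ losses.

Call a positive, nonincreasing, summable sequence $s=(s_t)_{t\ge0}$ with $s_0=1$ a *profile*. For a profile $s$ and a nonnegative sequence $b$, put
$$\mathcal L(s)=\sum_{t\ge0}s_t,\qquad \mathcal W(s)=\sum_{t\ge1}s_{t-1}\,\phi^{-1}\!\Big(\frac{s_t}{s_{t-1}}\Big),\qquad \mathcal D_b(s)=\sum_{t\ge1}b_ts_t .$$
Under a holding-time controller, $\hat x_k$ is the linear prediction from the last received packet. The mean length, energy and error of a cycle between receptions are then $\mathcal L(s)$, $\mathcal W(s)$ and $\mathcal D_a(s)$. Note that $\mathcal W(s)\ge1$, because $\phi^{-1}(x)\ge1-x$. Define
$$J_{\rm ht}(\bar\omega)=\inf\{\mathcal D_a(s)/\mathcal L(s):\ \mathcal W(s)\le\bar\omega\mathcal L(s)\}.$$
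The renewal-reward theorem gives $J_{\rm dd}\le J_{\rm nd}\le J_{\rm ht}$.

Fix a power $\omega_0$ with $\phi(\omega_0)(1+\|A\|^2)<1$.

**Lemma 3.1.** *Let $\bar\omega>0$. Then $0<J_{\rm ht}(\bar\omega)<\infty$. Moreover, there is $\mu>0$ such that, with $\lambda=\mu J_{\rm ht}(\bar\omega)+\bar\omega$,*
$$\mu\mathcal D_a(s)+\mathcal W(s)\ge\lambda\mathcal L(s)\quad\text{for every profile } s. \tag{2}$$

*Proof:* A sufficiently long silence followed by the constant power $\omega_0$ meets the budget and has finite error.

We have $\mathcal D_a\ge a_1(\mathcal L-1)$. Hence $\mathcal D_a/\mathcal L\to0$ forces $\mathcal L\to1$ and $s_1\to0$, so that $\mathcal W\to\infty$. This shows $J_{\rm ht}(\bar\omega)>0$.

The maps $\mathcal L$ and $\mathcal D_a$ are affine, and $\mathcal W$ is convex because $\phi^{-1}$ is. A convex combination of two profiles can therefore attain any prescribed weighted average of their errors, using at most the same weighted average of their powers. So $J_{\rm ht}$ is convex. It is nonincreasing, and constant powers show that it tends to zero at infinity. It thus has a negative subgradient $-1/\mu$ at $\bar\omega$. The subgradient inequality at the point $\mathcal W(s)/\mathcal L(s)$ gives (2). ∎

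We address two questions.

1. How large can $J_{\rm nd}(\bar\omega)/J_{\rm dd}(\bar\omega)$ be, over all plants and budgets?
2. How does the answer depend on the effective rank?

## 4 Main Results

### 4.1 Preliminaries

During a run of losses, the estimator receives nothing except the fact that the run continues. Its outputs are therefore fixed in advance, although they may differ from the linear prediction. For a deterministic sequence $m_t\in\mathbb R^n$, write
$$X_t=|\varepsilon_t-m_t|^2 .$$
Below, a *random profile* $S$ may depend on the whole sequence $\xi$ and on further randomness.

**Lemma 4.1.** *Let $\mu,\lambda>0$. Suppose that*
$$\mathbb E\Big[\mu\sum_{t\ge1}S_tX_t+\mathcal W(S)\Big]\ge\lambda\,\mathbb E\mathcal L(S) \tag{3}$$
*for every deterministic sequence $m$ and every random profile $S$ with $\mathbb E\mathcal L(S)<\infty$. Then $\mu J(\theta)+W(\theta)\ge\lambda$ for every data-driven controller $\theta$.*

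*Proof:* We may assume that $J(\theta)$ and $W(\theta)$ are finite. Fix $H$. After time $H$, use the power $\omega_0$ and set $\hat x_k=A\hat x_{k-1}$ whenever a packet is lost. Let $H'$ be the first reception time with $H'\ge H$. By the choice of $\omega_0$, the expected sum of $\mu|e_k|^2+\omega_k$ over $H<k\le H'$ is at most $C_0(1+\mathbb E|e_H|^2)$, where $C_0$ does not depend on $H$.

Let $0\le k<H$. Condition on the seed, $y_{1:k}$ and $\gamma_{1:k}$, on the event $\gamma_k=1$. Let $\omega_{k,t}$ and $\hat x_{k,t}$ be the power and the estimate at time $k+t$, computed as if every packet after time $k$ were lost. Under this conditioning, $m_t=\hat x_{k,t}-A^t\hat x_k^s$ is deterministic, and $\xi_{k+1},\xi_{k+2},\dots$ keep their law.

Put $S_t=\prod_{j\le t}\phi(\omega_{k,j})$. By A.1, this is the probability that the next $t$ packets are lost, given also all future measurements. It is a random profile, and $\mathcal L(S)$ is bounded. The conditional mean length, energy and error of the cycle starting at $k$ are $\mathbb E\mathcal L(S)$, $\mathbb E\mathcal W(S)$ and $\mathbb E\sum_tS_tX_t$. So (3) applies to this cycle.

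The cycles that start before $H$ partition $\{1,\dots,H'\}$. Summing over them gives
$$\sum_{k=1}^H\mathbb E\big[\mu|e_k|^2+\omega_k\big]+C_0(1+\mathbb E|e_H|^2)\ge\lambda H .$$
Since $J(\theta)<\infty$, the quantity $\mathbb E|e_H|^2$ is bounded along a subsequence. Divide by $H$ and pass to the limit along it. ∎

### 4.2 Removing the Dependence on the Data

Replacing $S$ by its mean would preserve the cycle length and would not increase the energy. It could, however, increase the error greatly, because a data-driven controller permits long cycles mainly when the innovation is small. We average the inverse function of $S$ instead.

For a profile $s$ and $u\in(0,1)$, let $N_s(u)=\#\{t\ge1:s_t>u\}$. For a random profile with $\mathbb E\mathcal L(S)<\infty$, let $\bar N(u)=\mathbb EN_S(u)$. For $z\in(0,1)$, define $s^z_0=1$ and
$$s_t^z=\mathrm{Leb}\{u\in(0,1):\bar N(u)>t-1+z\},\qquad t\ge1. \tag{4}$$
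Rounding with one common threshold $z$ is a standard device in submodular optimization [14].

**Lemma 4.2.** *Each $s^z$ is a deterministic profile, and*
$$\int_0^1\mathcal L(s^z)\,dz=\mathbb E\mathcal L(S),\qquad \int_0^1\mathcal W(s^z)\,dz\le\mathbb E\mathcal W(S).$$

*Proof:* The function $\bar N$ is finite, nonincreasing and right-continuous, and it tends to infinity as $u\downarrow0$. Hence $s^z$ is positive and nonincreasing, and $N_{s^z}(u)=\lceil\bar N(u)-z\rceil$. Summability and the first identity follow from
$$\mathcal L(s)=1+\int_0^1N_s(u)\,du,\qquad \int_0^1\lceil x-z\rceil\,dz=x .$$

The function $\phi^{-1}$ is convex and decreasing, and it vanishes at $1$. So $\phi^{-1}(x)=\int(c-x)^+\,\mathfrak m(dc)$ for a positive measure $\mathfrak m$ on $(0,1]$. For $u\in(0,c)$, the conditions $s_t\le u$ and $u/c<s_{t-1}$ hold together exactly when $N_s(u)=N_s(u/c)=t-1$. Therefore
$$\mathcal W(s)=\int\sum_{t\ge1}(cs_{t-1}-s_t)^+\,\mathfrak m(dc)=\int\!\!\int_0^c\mathbf 1\{N_s(u)=N_s(u/c)\}\,du\,\mathfrak m(dc).$$
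The variable $N_S(u)-N_S(u/c)$ takes values in $\mathbb N$. By Markov's inequality,
$$\Pr\big(N_S(u)=N_S(u/c)\big)\ge\big(1-\bar N(u)+\bar N(u/c)\big)^+ .$$
The right side equals $\mathrm{Leb}\{z:N_{s^z}(u)=N_{s^z}(u/c)\}$. Integrating over $u$ and $c$ proves the second claim. ∎

To compare the errors, we need to know that the innovation is unlikely to stay small for long. This is where the quadratic controller enters. For $0<\rho\le1$, let
$$p(\rho)=(\rho e^{1-\rho})^{r/2}.$$

**Lemma 4.3.** *Let $0<\rho\le1$, and let $m$ be any deterministic sequence.*

*(a) For $t\ge1$, we have $\Pr(X_t\le\rho a_t)\le p(\rho)$.*

*(b) Let $T\in\mathbb N$, $\eta=\sqrt r/(2c_{T+1})$ and $\hat a=a_{T+1}/(1+\alpha)$. For every $t>T$,*
$$\mathbb E\big[e^{-\eta(X_{T+1}+\dots+X_t)};\,X_t\le\rho\hat a\big]\le e^{-\eta\hat a(t-T)}p(\rho).$$

*Proof:* Let $Z$ be a centered Gaussian vector, $m$ a constant vector and $M\succeq0$. Completing the square gives
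$$\mathbb Ee^{-(Z-m)'M(Z-m)}\le\mathbb Ee^{-Z'MZ}. \tag{5}$$
By (1), the eigenvalues of $\Xi_t$ lie in $[0,a_t/r]$, and they sum to $a_t$. Concavity of the logarithm then gives, for $u\ge0$,
$$\det(I+2u\Xi_t)^{-1/2}\le(1+2ua_t/r)^{-r/2}. \tag{6}$$
By (5), (6) and Chernoff's bound, $\Pr(X_t\le\rho a_t)\le e^{u\rho a_t}(1+2ua_t/r)^{-r/2}$. Choosing $1+2ua_t/r=1/\rho$ proves (a).

For (b) we use the Gaussianity-preserving identity of [5], [6]. Multiplying the law $\mathcal N(0,Y)$ by $e^{-\eta|\cdot|^2}$ gives
$$\det(I+2\eta Y)^{-1/2}\,\mathcal N(0,F(Y)),\qquad F(Y)=Y(I+2\eta Y)^{-1}.$$
Since $I-2\eta F(Y)=(I+2\eta Y)^{-1}$, the map $F$ is monotone. For the same reason, the scalar factor equals $\det(I-2\eta F(Y))^{1/2}$, which is at most $e^{-\eta\operatorname{Tr}F(Y)}$.

Let $\mathcal R(\Psi)=F(A\Psi A'+\Sigma)$ and $\Psi_t=\mathcal R^{t-T}(\Xi_T)$. Applying (5) and then the identity repeatedly, we obtain
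$$\mathbb Ee^{-\eta(X_{T+1}+\dots+X_t)-uX_t}\le\exp\Big(-\eta\sum_{j=T+1}^t\operatorname{Tr}\Psi_j\Big)\det(I+2u\Psi_t)^{-1/2}. \tag{7}$$

The map $\mathcal R$ is monotone, so $\mathcal R^j(0)$ increases with $j$. Also $\Xi_T\succeq\mathcal R^T(0)$, because $F(Y)\preceq Y$. Hence $\Psi_j\succeq\mathcal R^{T+1}(0)$ for all $j>T$.

If $\mathcal R^{j-1}(0)\succeq\Xi_{j-1}/g$ for some $g\ge1$, then
$$\mathcal R^j(0)\succeq F(\Xi_j/g)\succeq\Xi_j/(g+2\eta\|\Xi_j\|).$$
Since $2\eta\sum_{j\le T+1}\|\Xi_j\|\le2\eta c_{T+1}/r=\alpha$, induction yields
$$\Psi_j\succeq\Xi_{T+1}/(1+\alpha)\quad\text{for all } j>T.$$
By (6), the right side of (7) is thus at most $e^{-\eta\hat a(t-T)}(1+2u\hat a/r)^{-r/2}$. Chernoff's bound with $1+2u\hat a/r=1/\rho$ proves (b). ∎

For a sequence $b$ with $b_0=0$, and for $\beta\in[0,1]$, define
$$b_t^{[\beta]}=\beta b_t+(1-\beta)b_{t-1},\qquad t\ge1 .$$
This is the sequence $b$ delayed by a fraction $1-\beta$ of a slot. The next lemma says that choosing a cycle length from the data is worth at most a constant factor and such a delay. It is proved in the Appendix.

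**Lemma 4.4.** *Let $0<\delta\le1/136$, and set*
$$\kappa=(1+\alpha)^2(1+3\alpha/\delta^2),\qquad \beta(z)=\min\{1,(z/(8\delta))^{4\alpha}\}.$$
*Let $m$ be deterministic. Let $N$ be an $\mathbb N$-valued random variable with finite mean, depending on $\xi$ in any way. Then*
$$\kappa\,\mathbb E\sum_{t=1}^NX_t\ \ge\ \int_0^1\sum_{t\ge1}a_t^{[\beta(z)]}\,\mathbf 1\{\mathbb EN>t-1+z\}\,dz .$$

### 4.3 Upper Bound on the Gain

It remains to remove the fractional delay. This cannot be done term by term, because $a_t/a_{t-1}$ has no bound that is uniform over plants. Assumptions A.2 and A.3 are used in full at this step.

For fixed $\lambda>0$, define
$$\mathcal V(b)=\inf_s\,[\mathcal D_b(s)+\mathcal W(s)-\lambda\mathcal L(s)],$$
where the infimum is over profiles. The following lemma is also proved in the Appendix.

**Lemma 4.5.** *There is a constant $K_0>0$, depending only on $\phi$, with the following property. Let $0=b_0<b_1\le b_2\le\cdots$ grow at most exponentially. Let $\lambda>0$ and $\zeta\in(0,1)$, and suppose that $\mathcal V((1-\zeta)b)\ge0$. Then there is $D\in(0,\infty)$ such that*
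$$\mathcal V(b^{[\beta]})\ge\big[\zeta-K_0(\beta^{-1/8}-1)\big]D\qquad\text{for all }\beta\in(0,1].$$

We can now prove the main theorem.

**Theorem 4.6.** *Under A.1–A.3, there is a constant $K$, depending only on $\phi$, such that for every plant of Section 2 and every budget $\bar\omega>0$,*
$$J_{\rm dd}(\bar\omega)\le J_{\rm nd}(\bar\omega)\le J_{\rm ht}(\bar\omega)\le\Big(1+\frac K{\sqrt r}\Big)J_{\rm dd}(\bar\omega).$$
*For $\phi(\omega)=q^\omega$, the constant does not depend on $q$.*

*Proof:* Take $\mu$ and $\lambda$ from Lemma 3.1, so that $\mathcal V(\mu a)\ge0$. Set
$$\delta=\min\Big\{\frac1{136},\frac1{16K_0}\Big\},\qquad\zeta=\frac\alpha2,\qquad b=\frac{\mu a}{1-\zeta},\qquad G=\frac\kappa{1-\zeta},$$
with $\kappa$ as in Lemma 4.4.

Let $m$ be deterministic, and let $S$ be a random profile with $\mathbb E\mathcal L(S)<\infty$. We have
$$\sum_tS_tX_t=\int_0^1\sum_{t=1}^{N_S(u)}X_t\,du .$$
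Apply Lemma 4.4 to each $N_S(u)$ and integrate over $u$. By (4), this gives
$$\mu G\,\mathbb E\sum_tS_tX_t\ge\int_0^1\mathcal D_{b^{[\beta(z)]}}(s^z)\,dz .$$
Lemmas 4.2 and 4.5 now yield
$$\mathbb E\Big[\mu G\sum_tS_tX_t+\mathcal W(S)-\lambda\mathcal L(S)\Big]\ge\Big[\zeta-K_0\int_0^1\big(\beta(z)^{-1/8}-1\big)dz\Big]D .$$
The integral equals $8\delta\alpha/(2-\alpha)$, which is at most $8\delta\alpha$. The right side is therefore nonnegative.

By Lemma 4.1, every data-driven controller satisfies
$$\mu GJ(\theta)+W(\theta)\ge\lambda=\mu J_{\rm ht}(\bar\omega)+\bar\omega .$$
If $W(\theta)\le\bar\omega$, it follows that $J_{\rm ht}(\bar\omega)\le GJ(\theta)$. Finally,
$$G\le(1+\alpha)^3(1+3\alpha/\delta^2)\le1+(7+24/\delta^2)\alpha .$$
So we may take $K=7+24/\delta^2$. Changing $q$ only changes the unit of power. ∎

**Remark 4.7.** Allow both the weight and the constant term of the quadratic controller in [6] to depend on the holding time. The resulting family contains all holding-time controllers. For the law $q^\omega$ under an average power budget, insisting on a Gaussian posterior therefore costs at most a factor $1+K/\sqrt r$.

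**Remark 4.8.** Lemma 4.1 only needs the estimates during a run of losses to be determined when the run starts. The theorem thus remains true if the estimator knows the seed and each packet carries the whole measurement history. By a change of coordinates, it also holds for any positive definite weighting of the error, with $r$ computed in the new coordinates.

### 4.4 Sharpness of the Order

**Theorem 4.9.** *Under A.1–A.3, for every integer $r_0\ge1$ there are a plant with nilpotent $A$ and effective rank at least $r_0$, and a budget $\bar\omega>0$, such that*
$$J_{\rm nd}(\bar\omega)\ge\Big(1+\frac1{14\sqrt{r_0}}\Big)J_{\rm dd}(\bar\omega).$$

*Proof:* Let $L=l^2$ for an integer $l$. All limits below are taken as $l\to\infty$ with $r_0$ fixed.

*The plant.* Take $r_0$ independent shift registers of length $L$. The first cell of each receives white noise of variance $2$ and is measured with noise of variance $2$. The local estimate of the registers is $(\nu_k,\dots,\nu_{k-L+1})$, where the vectors $\nu_k=y_k/2$, $k\geq1$, are i.i.d. $\mathcal N(0,I_{r_0})$.

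Change coordinates in each register by $(\mathbf 1\mathbf 1'+I/L)^{1/2}$, where $\mathbf 1$ is the all-ones vector. The squared norm of a register content $(u_1,\dots,u_L)$ becomes
$$\Big|\sum_ju_j\Big|^2+\frac1L\sum_j|u_j|^2. \tag{8}$$
The matrix $A$ is nilpotent. Each $\Xi_t$ consists of $r_0$ identical diagonal blocks, so $r\ge r_0$.

*Non-data-driven controllers.* The receptions are independent of the plant. Hence the mean error $t$ slots after the last reception is $a_t\ge r_0\min\{t,L\}$. Relative to an error of $r_0L$ per slot, each reception saves at most $r_0L(L+1)/2$. The reception rate is at most $\bar\omega$, because $1-\phi(\omega)\le\omega$. Thus
$$J_{\rm nd}(\bar\omega)\ge r_0L\big(1-\bar\omega(L+1)/2\big). \tag{9}$$

*A data-driven controller.* At each time $k_0=L,2L,\dots$, the sensor computes
$$Y=\frac1{r_0L^2}\sum_{j=1}^{L-l}|\nu_{k_0}+\dots+\nu_{k_0-j+1}|^2 .$$
If $Y>\mathbb EY$, it transmits from time $k_0+1$ with power $l^{-1/2}$, until a packet arrives or $l$ slots have passed. At all other times it is silent.

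Let $\varpi=\Pr(Y>\mathbb EY)$. An attempt succeeds with probability $1-\phi(l^{-1/2})^l$, which tends to one. The controller meets the budget
$$\bar\omega=\frac\varpi L\cdot\frac{l^{-1/2}}{1-\phi(l^{-1/2})}=\frac{\varpi+o(1)}L .$$

We bound its error using a suboptimal estimator. After a successful attempt, at each time $k_0+t$ with $l\le t<L$, this estimator fills in the cells holding $\nu_{k_0},\dots,\nu_{k_0+t-L+1}$. All of these were in the received packet. It outputs zero in the other cells and at all other times.

The second term of (8) then has mean at most $r_0$. For the zero estimate, the first term has mean $r_0L$. The vectors $\nu_k$ with $k>k_0$ are independent of the attempt and its outcome. The mean saving in the first term over a frame of $L$ slots is therefore $r_0L^2\,\mathbb E[Y;Y>\mathbb EY]$ times the success probability. Since $\mathbb EY\to1/2$,
$$J_{\rm dd}(\bar\omega)\le r_0L\big(1-\varpi/2-\mathbb E(Y-\mathbb EY)^++o(1)\big). \tag{10}$$

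*Comparison.* We have
$$\operatorname{Var}Y=\frac2{r_0L^4}\sum_{i,j\le L-l}\min\{i,j\}^2\to\frac1{3r_0}.$$
The fourth central moment of a quadratic form in a centered Gaussian vector is at most $15$ times its squared variance. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge(\operatorname{Var}Y/15)^{1/2}$, and hence
$$\mathbb E(Y-\mathbb EY)^+\ge(180r_0)^{-1/2}-o(1).$$
By (9) and (10), $J_{\rm nd}-J_{\rm dd}\ge r_0L\,((180r_0)^{-1/2}-o(1))$ and $J_{\rm dd}\le r_0L(1+o(1))$. Since $180<14^2$, the claim holds for large $l$. ∎

## 5 Examples

### 5.1 A Memoryless Plant at High Power

Let $n=1$, $A=0$, $\Sigma=1$ and $\phi(\omega)=e^{-\omega}$. By Jensen's inequality, $J_{\rm nd}(\bar\omega)=e^{-\bar\omega}$.

The controller $\omega_k=(\log(\xi_k^2/c))^+$ has error $\mathbb E\min\{\xi_k^2,c\}\le c$. As $c\downarrow0$, its average power is $\mathbb E\log\xi_k^2-\log c+o(1)$. We have $\mathbb E\log\xi_k^2=-\log2-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. Hence
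$$\liminf_{\bar\omega\to\infty}\frac{J_{\rm nd}(\bar\omega)}{J_{\rm dd}(\bar\omega)}\ge2e^{\gamma_{\rm E}}\approx3.56 .$$
For the exponential law, any valid constant in Theorem 4.6 therefore exceeds $2.56$.

### 5.2 An On–Off Link

Some condition on the drop law is necessary. Take the same plant, with a link that always delivers at power one and never delivers at lower power. At the budget $1-\zeta$, the best non-data-driven error is $\zeta$. A sensor that stays silent on the fraction $\zeta$ of slots where $|\xi_k|$ is smallest has error $O(\zeta^3)$. The gain is unbounded as $\zeta\downarrow0$.

### 5.3 An Unstable Plant at Low Power

Let $n=1$ and $|A|>1$, and assume A.1–A.3. A feasible profile has $\mathcal L\ge1/\bar\omega$, because $\mathcal W\ge1$. Also $c_t\ge\Sigma(A^{2t}-1)/A^2$. Jensen's inequality gives
$$\mathcal D_a(s)=\int_0^1c_{N_s(u)}\,du\ge\Sigma\big(|A|^{2(\mathcal L(s)-1)}-1\big)/A^2 .$$

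Conversely, let $\zeta>0$. Many slots at a small power, followed by the power $\omega_0$, give a profile with $\mathcal W\le1+\zeta$ and $\sum_tA^{2t}s_t<\infty$. Preceding it by $\lceil(1+\zeta)/\bar\omega\rceil$ silent slots meets the budget.

Together with Theorem 4.6, these bounds show that
$$J_{\rm dd}(\bar\omega)=|A|^{(2+o(1))/\bar\omega}\qquad\text{as }\bar\omega\downarrow0 .$$
At low power, one percent more power thus improves the error by an unbounded factor. Access to all the measurements improves it by at most $1+K$.

## 6 Conclusion

We compared data-driven and non-data-driven power control at equal average power, over memoryless channels whose drop law is smooth and log-convex with positive diversity order. Among linear Gaussian plants of effective rank at least $r$, the largest gain is $1+\Theta(r^{-1/2})$. The comparison is with the best holding-time controller, which can be much better than constant power. The best value of $K$ remains open. Channels with memory, adaptation to observed fading gains, and peak power limits are not covered.

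## Appendix

*Proof of Lemma 4.4:* Put
$$M=3/\delta^2,\qquad \rho_0=\frac1{1+M\alpha},\qquad \kappa_0=\frac{1+\alpha}{\rho_0},\qquad \ell=\frac1{4\alpha}.$$

*Step 1: a bound on $p$.* We have $1-\rho_0\ge\alpha/2$ and
$$-\log p(\rho_0)=\frac12\int_0^M\frac{u\,du}{(1+\alpha u)^2}\ge\frac{\log(1+M)-1}2 .$$
So $p(\rho_0)\le\delta$. For $\chi\in(0,1]$, the inequality $1-\chi\le-\log\chi$ gives
$$p(\chi\rho_0)\le\chi^{r(1-\rho_0)/2}p(\rho_0)\le\delta\chi^\ell .$$
Hence
$$\int_0^{\chi\rho_0}p(\rho)\,d\rho\le\frac{\rho_0\,\delta\,\chi^{1+\ell}}{1+\ell}. \tag{11}$$

*Step 2: a pathwise inequality.* Write $\mathbb EN=T+f$ with $T\in\mathbb N$ and $f\in[0,1)$. The case $\mathbb EN=0$ is trivial. Otherwise put
$$\beta=\beta(f),\qquad x=a_{T+1}^{[\beta]}/\kappa_0,\qquad\chi=a_{T+1}^{[\beta]}/a_{T+1}\in(0,1].$$
Take $\eta$ and $\hat a$ from Lemma 4.3(b). Then $x/\hat a=\chi\rho_0$.

For $t\ge T$, let $R_t=\sum_{j=T+1}^t(x-X_j)$. For $t>T$,
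$$R_t^+-R_{t-1}^+\le(x-X_t)^+\mathbf 1\{R_t>0\}\le(x-X_t)^+e^{\eta R_t}.$$
Let $Z=\sum_{t>T}(x-X_t)^+e^{\eta R_t}$. Whatever the value of $N$,
$$\sum_{t\le N}(x-X_t)\le\sum_{t\le T}(x-X_t)^++Z .$$
Rearranging and taking expectations gives
$$\mathbb E\sum_{t\le N}X_t\ge xf+\sum_{t\le T}\mathbb E\min\{x,X_t\}-\mathbb EZ . \tag{12}$$

*Step 3: the terms with $t\le T$.* Here $x\ge a_t/\kappa_0$. By Lemma 4.3(a) and (11),
$$\kappa_0\,\mathbb E\min\{x,X_t\}\ge a_t\Big(1-\kappa_0\int_0^{1/\kappa_0}p(\rho)\,d\rho\Big)\ge a_t\Big(1-\frac\delta{1+\ell}\Big).$$

*Step 4: the term $Z$.* Write $(x-X_t)^+=\hat a\int_0^{\chi\rho_0}\mathbf 1\{X_t\le\rho\hat a\}\,d\rho$. By Lemma 4.3(b),
$$\mathbb EZ\le\sum_{j\ge1}e^{-\eta(\hat a-x)j}\,\hat a\int_0^{\chi\rho_0}p(\rho)\,d\rho\le\frac1{\eta(1-\rho_0)}\int_0^{\chi\rho_0}p(\rho)\,d\rho .$$
We have $1/(\eta(1-\rho_0))\le4c_{T+1}$ and $\kappa_0\rho_0\le2$. So (11) gives
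$$\kappa_0\,\mathbb EZ\le\frac{8\delta}{1+\ell}\,c_{T+1}\chi^{1+\ell}.$$
The number $\chi$ is the average of $1$ and $\beta$ with weights $a_T/a_{T+1}$ and $1-a_T/a_{T+1}$. By convexity, and since $a_T\le c_T$,
$$c_{T+1}\chi^{1+\ell}\le2c_T+(a_{T+1}-a_T)\beta^{1+\ell}.$$

*Step 5: conclusion.* Substituting Steps 3 and 4 in (12) yields
$$\kappa_0\,\mathbb E\sum_{t\le N}X_t\ge\Big(1-\frac{17\delta}{1+\ell}\Big)c_T+fa_T+(a_{T+1}-a_T)\Big(\beta f-\frac{8\delta\beta^{1+\ell}}{1+\ell}\Big).$$
The last bracket is the area of $\{(u,z):0<u<1,\ 8\delta u^\ell<z<f\}$. It therefore equals $\int_0^f\beta(z)\,dz$. The first bracket is at least $1-68\delta\alpha\ge1-\alpha/2\ge1/(1+\alpha)$. Since $\kappa=(1+\alpha)\kappa_0$,
$$\kappa\,\mathbb E\sum_{t\le N}X_t\ge c_T+\int_0^fa_{T+1}^{[\beta(z)]}\,dz .$$
This implies the lemma, because $a_t^{[\beta(z)]}\le a_t$ for $t\le T$. ∎

*Proof of Lemma 4.5:* Throughout, $C_1,C_2,\dots$ depend only on $\phi$.

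*Step 1: the one-slot cost.* For $g\ge0$, let
$$\Gamma(g)=\min_{\omega\ge0}\,[\omega+g\phi(\omega)].$$
By A.2 and A.3, $-\phi'$ decreases strictly from $1$ to $0$. Hence $\Gamma(g)=g$ for $g\le1$. For $g\ge1$, the minimizer $\omega$ solves $-g\phi'(\omega)=1$ and increases continuously to infinity. At this minimizer,
$$\Gamma'(g)=\phi(\omega),\qquad g\Gamma'(g)=-\frac{\phi(\omega)}{\phi'(\omega)},\qquad\frac{g\Gamma'(g)}{\Gamma(g)}=\Big(1-\frac{\omega\phi'(\omega)}{\phi(\omega)}\Big)^{-1}.$$
Thus $\Gamma$ is concave and continuously differentiable, $0<\Gamma'\le1$, and $\Gamma(g)/g\to0$. By A.2, $g\Gamma'(g)$ is nondecreasing. By A.3, there are $\vartheta\in(1/2,1)$ and $g_*\ge1$ such that
$$g\Gamma'(g)\le\vartheta^2\Gamma(g)\quad\text{and}\quad g+\Gamma(g)\le g/\vartheta\qquad\text{for }g\ge g_* . \tag{13}$$

For $0\le\tilde g<g$, put $d=\log(\max\{1,g\}/\max\{1,\tilde g\})$. Then
$$\frac{\Gamma(g)-\Gamma(\tilde g)}{g-\tilde g}\le(1+d)\,\Gamma'(g). \tag{14}$$
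This is clear if $g\le1$. If $\tilde g\ge1$, the numerator is at most $g\Gamma'(g)d$ and the denominator is at least $gd/(1+d)$. If $\tilde g<1<g$, the left side is at most $\Gamma(g)/g$, and $\Gamma(g)\le g\Gamma'(g)(1+\log g)$.

*Step 2: two interlacing recursions.* Fix $\beta\in(0,1]$ and put $B=\log(1/\beta)$. Let $V_t=\mathcal V(b_{t+1},b_{t+2},\dots)$. Define $\tilde V_t$ and $V_t^\circ$ in the same way from $b^{[\beta]}$ and $(1-\zeta)b$. The map $\mathcal V$ is monotone and $b$ is nondecreasing. So
$$0\le V_0^\circ\le V_t^\circ\le V_t\quad(t\ge0),\qquad V_{t-1}\le\tilde V_t\le V_t\quad(t\ge1).$$
A large constant power shows that $V_t$ is finite and grows at most exponentially.

Put $g_t=b_t+V_t$ and $\tilde g_t=b_t^{[\beta]}+\tilde V_t$. Optimizing the first power separately from the rest gives, for $t\ge1$,
$$V_{t-1}=\Gamma(g_t)-\lambda,\qquad\tilde V_{t-1}=\Gamma(\tilde g_t)-\lambda .$$
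The two sequences interlace:
$$0\le g_{t-1}\le\tilde g_t\le g_t . \tag{15}$$

Define $s_t=\prod_{j=1}^t\Gamma'(g_j)$ and $D=\sum_{t\ge1}s_tb_t>0$. Neither depends on $\beta$. By concavity,
$$V_{t-1}-V^\circ_{t-1}\ge\Gamma'(g_t)\,(\zeta b_t+V_t-V_t^\circ).$$
Iterating gives $V_0\ge\zeta D$, and in particular $D<\infty$. It remains to prove
$$V_0-\tilde V_0\le K_0(e^{B/8}-1)D. \tag{16}$$

Let $\sigma_t$ be the slope of the chord of $\Gamma$ over $[\tilde g_t,g_t]$, or $\Gamma'(g_t)$ if the endpoints coincide. Let $\Pi_t=\sigma_1\cdots\sigma_t$. We have $V_{t-1}-\tilde V_{t-1}=\sigma_t(g_t-\tilde g_t)$ and
$$g_t-\tilde g_t\le(1-\beta)b_t+V_t-\tilde V_t . \tag{17}$$
Since $1-\beta\le B$, it follows that for every integer $N\ge1$,
$$V_0-\tilde V_0\le B\sum_{t<N}\Pi_tb_t+\Pi_N(g_N-\tilde g_N). \tag{18}$$
We shall compare $\Pi_t$ with $s_t$.

*Step 3: small values of $g_t$.* Let $t_0$ be the first $t\ge1$ with $g_t>g_*$, possibly infinite. By (15), $\sigma_j\le\Gamma'(g_{j-1})$. Hence
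$$\Pi_t\le s_{t-1}\le s_t/\Gamma'(g_*)\qquad(1\le t<t_0). \tag{19}$$
If $t_0=\infty$, then $g_t$ converges, so $g_N-\tilde g_N\to0$ by (15). In this case (18) and (19) give $V_0-\tilde V_0\le BD/\Gamma'(g_*)$, which implies (16). From now on, assume $t_0<\infty$.

*Step 4: large values of $g_t$.* For $t\ge t_0$, put
$$d_t=\log\big(g_t/\max\{1,\tilde g_t\}\big),\qquad f_t=b_t/g_t .$$
Since $V_{t_0-1}\ge0$, we have $\lambda\le\Gamma(g_{t_0})$. By (13) and (15),
$$g_t+\lambda\le g_t/\vartheta\quad(t\ge t_0),\qquad\tilde g_t+\lambda\le\tilde g_t/\vartheta\quad(t>t_0). \tag{20}$$
Thus $g_{t+1}\Gamma'(g_{t+1})\le\vartheta^2(V_t+\lambda)\le\vartheta g_t$, which gives
$$s_{t+1}g_{t+1}\le\vartheta s_tg_t\qquad(t\ge t_0). \tag{21}$$

Integrating the first inequality of (13) over $[\tilde g_{t+1},g_{t+1}]$ gives
$$V_t-\tilde V_t\le(\tilde V_t+\lambda)\big(e^{\vartheta^2d_{t+1}}-1\big)\qquad(t\ge t_0). \tag{22}$$
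Also $(1-\beta)b_t\le(e^B-1)b_t^{[\beta]}$. With (17), this yields
$$g_t-\tilde g_t\le(\tilde g_t+\lambda)\big(e^{\max\{B,\,\vartheta^2d_{t+1}\}}-1\big)\qquad(t\ge t_0). \tag{23}$$

For $t>t_0$, combine (20), (23) and the inequality $(e^u-1)/\vartheta\le e^{u/\vartheta}-1$. The result is $d_t\le\max\{2B,\vartheta d_{t+1}\}$. Since $g_t$ grows at most exponentially, $d_t=O(t)$. Iteration therefore gives
$$d_t\le2B\qquad(t>t_0). \tag{24}$$
In the same way, (20) and (22) give
$$(1-f_t)g_t=V_t\le\tilde g_t\,e^{\vartheta d_{t+1}}\qquad(t>t_0). \tag{25}$$

Now take $t=t_0$. By (23) and (24), $g_t\le e^{2B}(\tilde g_t+\lambda)$. By (13), $\lambda\le\Gamma(g_t)\le g_*g_t^{\vartheta^2}$. Therefore
$$g_t\le e^{2B}(1+g_*)\max\{1,\tilde g_t\}^{1-\vartheta^2}g_t^{\vartheta^2},$$
and so
$$d_{t_0}\le C_1(1+B). \tag{26}$$

*Step 5: conclusion.* Let $t_1$ be the first $t>t_0$ with $\sum_{j=t_0+1}^tf_j>1/2$, possibly infinite. For $t_0<t<t_1$, inequality (25) gives $d_t\le\vartheta d_{t+1}+2f_t$. Let $N$ be an integer with $t_0<N\le t_1$. By (24),
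$$d_t\le2B\vartheta^{N-t}+2\sum_{j=t}^{N-1}\vartheta^{j-t}f_j\qquad(t_0<t\le N).$$
Using $\log(1+u+v)\le\sqrt u+v$ for $u,v\ge0$, we obtain
$$\sum_{t=t_0+1}^N\log(1+d_t)\le\frac{\sqrt{2B}}{1-\sqrt\vartheta}+\frac1{1-\vartheta}.$$
Together with (14), (19) and (26), this shows that
$$\Pi_t\le\Lambda s_t\quad\text{for every integer }1\le t\le t_1,\qquad\text{where }\Lambda=C_2e^{C_3\sqrt B}.$$

If $t_1=\infty$, let $N\to\infty$ in (18). The last term vanishes by (21), so $V_0-\tilde V_0\le B\Lambda D$.

If $t_1<\infty$, take $N=t_1$. By (24), $g_N-\tilde g_N\le2Bg_N$. By (21),
$$D\ge\sum_{j=t_0+1}^Ns_jg_jf_j\ge s_Ng_N/2 .$$
So (18) gives $V_0-\tilde V_0\le5B\Lambda D$.

Finally, $Be^{C_3\sqrt B}/(e^{B/8}-1)$ is bounded on $(0,\infty)$. This proves (16) with a constant $K_0$ that depends only on $\phi$. ∎
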